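# Waiting Is Optimal: Instance-Optimal Node Sampling Under a Mixing-Time Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask on which networks a node sampler with neighborhood queries can avoid the burn-in of a random walk. Known lower bounds cover special families of graphs. We give a bound that holds graph by graph, for samplers whose guarantee rests on a mixing-time bound $\tau$.

Let $G$ be any graph that meets this bound with a fixed margin, with $\tau$ and the size of $G$ above a constant. Let the target be uniform, degree-proportional, or any power of the degree in between. Consider a sampler that is accurate on all graphs that meet the bound and have the size of $G$ up to a fixed factor $1+\varepsilon$. We prove that on $G$ it queries *every* set of nodes with at least a constant times the probability that a random walk does, less its bias. This holds even if the sampler has an unverified copy of $G$.

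As a consequence, a walk with a timeout is instance-optimal. It attains any fixed bias, and from most seeds it costs at most a constant times as much as any such sampler whose bias is a small enough constant. We also determine, up to a constant factor, the optimal cost of an exact sample on each such $G$.

## 1 Introduction

An outside analyst sees an online social network one neighbor list at a time, and the number of lists that can be requested is rationed. To study the network, the analyst draws random users. This paper determines how many requests such a sample requires on a given network.

### 1.1 Problem of Existing Work

The usual method fixes a bound $\tau$ on the mixing time and runs a random walk for a corresponding burn-in period. Nazi, Zhou, Thirumuruganathan, Zhang and Das [1] proposed to avoid this wait. Their WALK-ESTIMATE walks for about twice the diameter, estimates the probability of the endpoint, and corrects it by rejection. They sought a replacement for the walk that is cheaper on essentially every network. Their analysis assumes a free oracle for the endpoint probability, so it leaves open whether the saving survives when all queries are counted.

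Later work settled the worst case. Chierichetti and Haddadan [2], improving on [3], constructed graphs on which a nearly uniform sample needs $\Omega(t_{\rm mix}d_{\rm avg})$ queries. That result says nothing about any other network. Its formula is also wrong for many graphs, since a walk pays only for *distinct* nodes. On a cycle, for example, the walk takes order $n^2$ steps but makes at most $n$ queries. It thus remained possible that a better sampler wins by a large factor on most graphs of interest.

### 1.2 Our Idea: HIDE

Suppose that a sampler rarely queries a set $S$ that the walk often visits. We attach new nodes behind $S$. The sampler rarely notices them, so it is biased on the enlarged graph.

The difficulty is to keep the enlarged graph within the mixing bound. We distribute the new nodes according to the equilibrium measure of $S$, which limits the delay they cause from every starting node at once. The amount that can be hidden is then proportional to the probability that the walk visits $S$.

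### 1.3 Outline of Technical Results

Let $h(S)$ be the probability that a stationary walk of mean length $\tau$ visits $S$. Let $\kappa=1$ for the degree-proportional target and $\kappa=d_{\rm avg}$ for the uniform target. By the *size* of a graph we mean the normalizing constant of the target, which is $2|E|$ or $|V|$ in these two cases.

Assume that $G$ meets the bound $\tau$ with a fixed margin, and that both $\tau$ and $\varepsilon$ times the size exceed a constant. Consider a sampler with bias at most $\delta$ on all graphs that meet the bound and whose size is between $1$ and $1+\varepsilon$ times that of $G$. Our main result is that, on $G$,
$$\Pr[\text{the sampler queries }S]\ \ge\ c\min\{\varepsilon,\kappa h(S)\}-\delta\qquad\text{for every }S,$$
where $c>0$ depends only on the margin. The same holds if $\tau$ bounds the inverse spectral gap.

In the other direction, a simple walk that we call WAIT has bias $\delta$ whenever the mixing time is at most $\tau$. Averaged over seeds, it queries $S$ with probability $O(\kappa h(S)\log(1/\delta))$. Comparing the two bounds gives instance optimality.

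### 1.4 Summary of Contributions

- Under the assumptions of Section 1.3, we prove the lower bound above (Theorem 3).
- Under the same assumptions, with a mixing bound and fixed $\varepsilon$, WAIT with a timeout attains any fixed bias. From most seeds, it costs at most a constant times as much as any sampler with small enough constant bias (Theorem 5).
- Under the assumptions of Section 1.3, the optimal expected cost of an exact sample on $G$ is $\Theta(1+\sum_v\min\{\varepsilon,\kappa\tau/H_v\})$, where $H_v$ is the mean hitting time of $v$ (Theorem 6).
- If no size estimate is available, we show that the factor $\log(1/\delta)$ in the burn-in is also necessary, on graphs where the walk keeps finding new nodes (Theorem 2). This is the factor that the idealized analysis of [1] removes.

### 1.5 Paper Organization

Section 2 gives preliminaries and Section 3 an overview. Sections 4 and 5 develop HIDE and WAIT. Section 6 discusses extensions and limitations, Section 7 reviews related work, and Section 8 concludes.

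## 2 Preliminaries

### 2.1 Graph Model

Graphs are finite, simple, undirected and connected. The graph $G=(V,E)$ has $n\ge3$ nodes, $m$ edges, degrees $d(v)$, maximum degree $d_{\max}$ and diameter $D$. Node names come from a countably infinite set.

A *sampler* is a randomized algorithm that receives a seed node. It may query any name, and it receives that node's neighbor set or the answer "absent". It halts almost surely and outputs a node that it has queried. The last requirement adds at most one query.

Fix $\zeta\in[0,1]$. The *target* is $\mu(v)=w(v)/W$, where $w(v)=d(v)^\zeta$ and $W=\sum_vw(v)$. Put $\kappa=2m/W\ge1$.

### 2.2 Traditional Random Walks

Unless stated otherwise, the walk is the lazy simple random walk $P$. It picks a uniformly random incident edge and crosses it with probability $1/2$. Its stationary distribution is $\pi(v)=d(v)/2m$ and its spectral gap is $\lambda$. We write $H_v$ for the expected time to reach $v$ from $\pi$, and
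$$\Delta_G(t)=\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV},\qquad t_{\rm mix}=\min\{t:\Delta_G(t)\le1/4\}.$$

Let $\langle f,f'\rangle=\sum_vd(v)f(v)f'(v)$ and
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{xy\in E}(f(x)-f(y))^2 .$$
Then $1/\lambda$ is the least constant $C$ with $\min_b\langle f-b,f-b\rangle\le C\,\mathcal E(f)$ for all $f$.

We use the following standard facts [4]. If $t_{\rm mix}\le\tau$, any two rows of $P^\tau$ are within total variation $1/2$, and
$$\Delta_G(2\tau)\le\tfrac18,\qquad 1/\lambda\le2\tau,\qquad P^{2\tau}(x,y)\ge\pi(y)/4.\tag{1}$$

### 2.3 Hitting Probabilities

Fix a positive integer $\tau$.

**Definition 1 (Probe Walk).** A probe walk starts from $\pi$ and, before each step, stops with probability $1/(\tau+1)$. We let $h(S)$ be the probability that it visits $S$, write $h(v)=h(\{v\})$, and put
$$\Lambda_\varepsilon=\sum_v\min\{\varepsilon,\kappa h(v)\}.$$

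A probe walk occupies $\tau+1$ positions on average, so $\Lambda_1\le\kappa(\tau+1)$.

Let $A=I+\tau(I-P)$ and $B(f)=\langle f,Af\rangle=\langle f,f\rangle+\tau\mathcal E(f)$. Since $A^{-1}=\sum_j\tau^j(\tau+1)^{-j-1}P^j$, the kernel $g(x,y)=A^{-1}(x,y)/d(y)$ is nonnegative and symmetric.

For nonempty $S$, let $u(x)$ be the probability that a probe walk started at $x$ visits $S$. Then $u=1$ on $S$, $Au\ge0$ on $S$, and $Au=0$ off $S$. The *equilibrium measure* is $e(v)=d(v)(Au)(v)$. It is supported on $S$ and satisfies
$$\sum_yg(x,y)e(y)=u(x),\qquad \sum_ve(v)=B(u)=2m\,h(S)=\min_{f=1\text{ on }S}B(f).\tag{2}$$
Indeed, $\sum_ve(v)$ equals both $\langle u,Au\rangle$ and $\langle1,Au\rangle=\langle1,u\rangle$. Also $B(f)=B(u)+B(f-u)$ whenever $f=1$ on $S$.

**Lemma 1.**

(a) $1/g(v,v)=2m\,h(v)\ge\min\{\sqrt\tau/3,\ m/2\}$.

(b) If $\nu\ge0$ and $\sum_yg(x,y)\nu(y)\le\beta$ for all $x$, then $\sum_v\nu(v)f(v)^2\le\beta B(f)$ for all $f$.

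(c) If $1/\lambda\le2\tau$, then $1+H_v/(3\tau)\le1/h(v)\le1+H_v/\tau$.

*Proof.* (a) The identity is (2) for $S=\{v\}$. If $u\ge1/2$ everywhere, then $B(u)\ge m/2$. Otherwise, take a shortest path from $v$ to a node with $u<1/2$, and let $\ell$ be its length. Its nodes and edges give $B(u)\ge\ell/4+\tau/(8\ell)\ge\sqrt\tau/3$.

(b) The maximum of $\sum\nu f^2/B(f)$ is an eigenvalue of the nonnegative matrix $A^{-1}\mathrm{diag}(\nu/d)$. The row sums of this matrix are at most $\beta$.

(c) Write $P^j(v,v)/\pi(v)=1+\sum_ia_i(1-\gamma_i)^j$, with $a_i\ge0$ and $\gamma_i\ge\lambda$. The usual hitting-time formula [4] gives $H_v=\sum_ia_i/\gamma_i$. By (a), $1/h(v)=1+\sum_ia_i/(1+\tau\gamma_i)$. Finally, $\tau\gamma_i\le1+\tau\gamma_i\le3\tau\gamma_i$. ∎

### 2.4 Performance Measures

The *cost* of a sampler is the number of distinct names it queries. Its *bias* is the total variation distance between its output and $\mu$. For a sampler with $k$ outputs, we compare their joint law with $\mu^{\otimes k}$. Unless stated otherwise, $k=1$. We write $Q$ for the set of nodes queried in a run on $G$.

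**Definition 2 (Bound and Margin).** The *mixing bound* is $t_{\rm mix}\le\tau$, and the *gap bound* is $1/\lambda\le\tau$. For $\eta\in(0,1/4)$, the graph $G$ meets them *with margin $\eta$* if, respectively,
$$\Delta_G(\lfloor(1-\eta)\tau\rfloor)\le\tfrac14-\eta,\qquad 1/\lambda\le(1-\eta)\tau.$$

By (1), a graph with $t_{\rm mix}\le\tau/3$ meets the mixing bound with margin $1/8$.

**Definition 3 (Valid Sampler).** Fix one of the two bounds, a number $\varepsilon\in(0,1/2]$, and a seed in $G$. A sampler is *$\delta$-valid around $G$* if it has bias at most $\delta$ on every graph $G'$ that contains the seed, meets the bound, and has $W\le W'\le(1+\varepsilon)W$.

Primes always refer to $G'$. A valid sampler may be designed for $G$ and may store all of $G$, including its names. The only thing it does not know is whether its input really is $G$.

## 3 Overview of HIDE and WAIT

**Input & Output:** HIDE takes $G$ and a set $S$, and returns an *extension at $S$*. This is a graph that contains $G$ as an induced subgraph, in which no node of $V\setminus S$ has a new neighbor. WAIT takes a seed, the bound $\tau$ and an accuracy, and returns a sample.

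**Key Ideas:** An extension at $S$ can be noticed only by querying $S$.

**Lemma 2.** Let $G'$ be an extension at $S$, and let $\xi>0$. For any sampler, the new nodes can be named so that it outputs a new node on $G'$ with probability at most $\Pr[Q\cap S\ne\emptyset]+\xi$.

*Proof.* A run on $G$ queries finitely many names. Hence the probability that it queries the $i$-th name tends to $0$ as $i\to\infty$. Choose new names whose probabilities sum to at most $\xi$. With the same random choices, the runs on $G$ and $G'$ agree until a node of $S$ or a new name is queried. ∎

**Technical Challenges for HIDE:** The mixing bound must survive from every starting node, including the new ones. A comparison of spectral gaps is insufficient, because even bounded changes of edge weights can change the mixing time by an unbounded factor [5]. We therefore bound the delay directly. We then show that a small delay is harmless although it is correlated with the trajectory.

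**Technical Challenges for WAIT:** We need to bound the probability of visiting each set, for targets other than $\pi$ as well. Moreover, rare expensive runs may dominate the walk's expected cost, and a biased competitor can abandon such runs. A timeout, chosen by pilot runs, removes this advantage.

## 4 HIDE

We begin with an ideal case, in which the sampler has no size estimate and the extension may be huge. We then treat the general case.

### 4.1 IDEAL-HIDE: Main Idea and Analysis

IDEAL-HIDE adds a clique of $M$ new nodes and joins each of them to every node of a nonempty set $S$. As $M\to\infty$, the clique carries mass $1-o(1)$ under both $\pi'$ and $\mu'$. A move from $S$ or from the clique lands in the clique with probability $1-o(1)$. This already shows that a literal replacement for the walk saves nothing.

**Theorem 1.** Let $\zeta=1$, and let $X_0,\dots,X_T$ be the non-lazy simple random walk from the seed. Suppose that, on every graph and from every seed, the bias of a sampler exceeds that of $X_T$ by at most $\delta$. Then for every graph, seed and set $S$,
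$$\Pr[Q\cap S\ne\emptyset]\ge\Pr[\{X_0,\dots,X_{T-1}\}\cap S\ne\emptyset]-\delta.$$
For $\delta=0$, its expected cost is at least $\mathbb E|\{X_0,\dots,X_{T-1}\}|$.

*Proof.* Let $p$ be the probability on the right. On the extension, $X_T$ lies in the clique with probability at least $p-o(1)$, and it is uniform there by symmetry. Its bias is therefore at most $1-p+o(1)$. By Lemma 2, the sampler's bias is at least $1-\Pr[Q\cap S\ne\emptyset]-o(1)$. Compare the two and let $M\to\infty$. Summing over singletons gives the last claim. ∎

The next theorem asks for accuracy only on graphs that meet the mixing bound.

**Theorem 2.** Let $t=\lfloor\tau/4\rfloor\ge\max\{6,t_{\rm mix}(G)\}$, $0<\delta\le1/25$ and $\rho>0$. Suppose that, for every set of at most $\rho\ln(1/\delta)$ nodes, a stationary walk $X_0,\dots,X_{t-1}$ on $G$ visits at least $\rho$ nodes outside that set with probability at least $0.95$. Then any sampler with bias at most $\delta$ on all graphs with $t_{\rm mix}\le\tau$ has expected cost $q\ge\rho\ln(1/\delta)/20$ on $G$.

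*Proof.* Call $S$ *blocking* if this stationary walk misses it with probability at most $0.1$. Apply IDEAL-HIDE to a blocking set. By (1), a walk from any node of $G$ reaches $S$ before time $3t$, except with probability $1/8+0.1$. It is then in the clique at time $\tau$, except with probability $2^{-t}+o(1)$, and its position in the clique is uniform. A walk from a clique node is within $2^{-\tau}+o(1)$ of uniform on the clique at time $\tau$.

Since $1/8+0.1+2^{-6}<1/4$, the extension meets the mixing bound for large $M$. Lemma 2 now gives $\Pr[Q\cap S=\emptyset]\le\delta$ for every blocking $S$.

We may assume $2q\le\rho\ln(1/\delta)$. Put each node in $S$ independently with probability $1-\exp(-5/\rho)$. With probability at least $1/2$ we have $|Q|\le2q$. Given such a $Q$, the set $S$ avoids it with probability at least $\exp(-10q/\rho)$. Given this event too, the walk misses $S$ with probability at most $0.05+\exp(-5)<0.06$ on average. By Markov's inequality, $S$ is then blocking with probability at least $0.4$. Hence $\delta\ge0.2\exp(-10q/\rho)$, which implies the claim. ∎

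### 4.2 Placing the Hidden Nodes

A size estimate rules out the huge clique, so we hide many small trees instead. For a margin $\eta$, set
$$\beta=(\eta^2/31)^2,\qquad C_\eta=(24/\beta)^2,\qquad c=\beta/64.$$
For the rest of Section 4, assume $\tau,m\ge C_\eta$. Lemma 1(a) then gives
$$g(v,v)\le\beta/8,\qquad \beta m\,h(S)/4\ge1\quad\text{for all nonempty }S.\tag{3}$$

**Lemma 3.** For every integer $N$ with $1\le N\le\beta m\,h(S)/4$, there are integers $n_v\ge0$, supported on $S$ and summing to $N$, such that
$$U(x):=\sum_vg(x,v)n_v\le\beta\qquad\text{for all }x\in V.$$

*Proof.* Draw $Y_1,\dots,Y_{2N}$ independently from $e/(2mh(S))$. By (2), $\mathbb E\,g(Y_i,Y_j)=1/(2mh(S))$ for $i\ne j$. Fix an outcome with
$$\sum_i\sum_{j\ne i}g(Y_i,Y_j)\le\frac{2N^2}{mh(S)}.$$
Keep the $N$ indices with the smallest inner sums. Each of these sums is at most $2N/(mh(S))\le\beta/2$. Let $n_v$ count the kept indices with $Y_i=v$.

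By (3), $U(v)\le\beta/2+\beta/8$ wherever $n_v>0$. At every other node $AU=0$, that is, $U=\frac\tau{\tau+1}PU$. The positive maximum of $U$ cannot be attained at such a node. ∎

### 4.3 Algorithm HIDE

**Algorithm 1: HIDE$(G,S,N)$**

1. Choose the numbers $n_v$ by Lemma 3.
2. For each $v$, split $n_v$ new nodes into at most $d(v)$ groups, each of size at most $\lceil n_v/d(v)\rceil$.
3. Make each group a rooted tree. Choose a root, divide the other nodes as evenly as possible among $d_{\max}$ possibly empty subtrees, and recurse.
4. Join each root to $v$.

**Lemma 4.** The resulting graph $G'$ has $m+N$ edges, maximum degree at most $2d_{\max}$, diameter at most $3D+4$, and $W\le W'\le W+2N$. Moreover:

(a) $\Delta_{G'}(T)\le\Delta_G(\lfloor(1-\eta)T\rfloor)+\eta$ for every integer $T\ge\tau$;

(b) if $1/\lambda\le(1-\eta)\tau$, then $1/\lambda'\le\tau$.

*Proof.* The edge and degree counts are immediate. Each added unit of degree adds at most one unit of weight, which bounds $W'$. Each tree has at most $N\le m\le d_{\max}^{D+1}$ nodes, hence depth at most $D+1$. This bounds the diameter.

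We have $n_v/d(v)=(AU)(v)\le(1+\tau)\beta$, so each tree has at most $3\beta\tau$ nodes. From a node whose subtree has $s$ nodes, the lazy walk reaches the parent in $2(2s-1)$ expected steps. Subtree sizes at least halve at each level. Therefore
$$\text{from any new node, the walk reaches }V\text{ in at most }24\beta\tau\text{ expected steps.}\tag{4}$$

(a) Run the walk $X'$ on $G'$ from any node. Call a step *regular* if the edge it picks belongs to $G$, whether or not the edge is crossed. Observed at regular steps, $X'$ is a lazy walk on $G$. This walk starts at $x_0$, the first node of $V$ that $X'$ visits.

At $v$, each edge leading to a tree is picked $1/d(v)$ times on average before the next regular step. For a tree with $s$ nodes, each pick uses $1+(2s-1)=2s$ expected steps. So the expected delay before the next regular step is $2n_v/d(v)=2(AU)(v)$.

Let $t=\lfloor(1-\eta)T\rfloor$, and let $\sigma$ be the time at which the $t$-th regular step ends. The delays telescope:
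$$\sum_{j<t}P^jAU=\sum_{j<t}P^jU+\tau(U-P^tU)\le\beta(t+\tau).$$
With (4), this gives $\mathbb E[\sigma-t]\le28\beta T$. For $J=\lfloor\sqrt\beta\,T\rfloor$, we obtain $\Pr[\sigma-t>J]\le28\sqrt\beta$.

The law of $X'_\sigma$ is $P^t(x_0,\cdot)$. Since $\pi'\ge\frac m{m+N}\pi$ and $N\le\beta m$, this law is within $\Delta_G(t)+\beta$ of $\pi'$.

It remains to pass from time $\sigma$ to time $T$. Fix $F\subseteq V'$, put $f_j=(P')^j\mathbf 1_F$ and $a=T-t\ge\eta T$, and let
$$\psi=\sum_{j=a-J}^{a-1}|f_{j+1}-f_j|.$$
The eigenvalues of $P'$ lie in $[0,1]$, where $x^j(1-x)\le1/(j+1)$. Hence $\|f_{j+1}-f_j\|_{L^2(\pi')}\le1/(j+1)$, and
$$\pi'(\psi)\le J/(a-J)\le2\sqrt\beta/\eta.$$
When $\sigma-t\le J$, we have $f_{T-\sigma}\le\min\{1,f_a+\psi\}$ at every node. The strong Markov property gives
$$\begin{aligned}\Pr[X'_T\in F]&\le\mathbb E\big[\min\{1,f_a+\psi\}(X'_\sigma)\big]+28\sqrt\beta\\&\le\pi'(F)+2\sqrt\beta/\eta+\Delta_G(t)+\beta+28\sqrt\beta.\end{aligned}$$
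The three terms involving $\beta$ sum to at most $31\sqrt\beta/\eta=\eta$. Since $F$ was arbitrary, (a) follows.

(b) Let $f$ be a function on $V'$, shifted so that $\sum_{v\in V}d(v)f(v)=0$. Below, $\mathcal E$, $B$ and $\langle\cdot,\cdot\rangle$ refer to its restriction to $G$.

Consider a tree $\mathcal T$ with $s$ new nodes, together with its edge to $v$. Let $d_{\mathcal T}$ and $\mathcal E_{\mathcal T}$ be the degrees and energy contributed by these edges. By (4), the Green matrix of the walk killed at $v$ has row sums at most $24\beta\tau$. Its largest eigenvalue obeys the same bound. Therefore
$$\sum_xd_{\mathcal T}(x)f(x)^2\le2\sum_xd_{\mathcal T}(x)(f(x)-f(v))^2+4sf(v)^2\le48\beta\tau\,\mathcal E_{\mathcal T}(f)+4sf(v)^2.$$
We have $\langle f,f\rangle\le(1-\eta)\tau\mathcal E(f)$, so Lemma 1(b) gives $\sum_vn_vf(v)^2\le\beta B(f)\le2\beta\tau\mathcal E(f)$. Adding up,
$$\sum_{x\in V'}d'(x)f(x)^2\le(1-\eta+8\beta)\tau\mathcal E(f)+48\beta\tau\sum_{\mathcal T}\mathcal E_{\mathcal T}(f)\le\tau\mathcal E'(f).\qquad∎$$

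**Theorem 3.** Let $G$ meet the mixing bound or the gap bound with margin $\eta$, and let $\tau\ge C_\eta$ and $\varepsilon W\ge C_\eta$. Every sampler with $k$ outputs that is $\delta$-valid around $G$ for that bound satisfies
$$\Pr[Q\cap S\ne\emptyset]\ \ge\ c\min\{1,\ k\varepsilon,\ k\kappa h(S)\}-\delta\qquad\text{for every }S\subseteq V.$$
This remains true if validity is required only on graphs obtained from $G$ by attaching trees, with at most $(1+\varepsilon)m$ edges, maximum degree at most $2d_{\max}$ and diameter at most $3D+4$.

*Proof.* Note that $m\ge W/2\ge\varepsilon W\ge C_\eta$. For nonempty $S$, apply HIDE with
$$N=\lfloor\min\{\beta m\,h(S)/4,\ \varepsilon W/2\}\rfloor.$$
By (3) the minimum is at least $1$, so rounding loses at most a factor of $2$. By Lemma 4, $G'$ meets the bound and all the listed restrictions, and $W'\le(1+\varepsilon)W$.

Each new node has weight at least $1$, so the new nodes have target mass
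$$p\ge\frac N{2W}\ge\frac\beta{32}\min\{\varepsilon,\kappa h(S)\}.$$
On $G'$, some output is new with probability at least $1-(1-p)^k-\delta\ge\frac12\min\{1,kp\}-\delta$. Apply Lemma 2 and let $\xi\to0$. ∎

Thus approximate values of the edge count, diameter and maximum degree do not help. We can also drop the mixing bound, by taking $\eta=1/8$ and letting $\tau\to\infty$, so that $h(v)\to1$. A sampler that relies on these approximate values alone then has expected cost at least $(c\varepsilon-\delta)n$ on every graph with $\varepsilon W\ge C_{1/8}$. In particular, a diameter bound cannot replace a mixing bound.

## 5 WAIT

We now match Theorem 3 with a walk that knows only $\tau$. We then determine the optimal cost of an exact sample.

### 5.1 Algorithm WAIT

Put $\theta(v)=w(v)/(8\tau d(v))\le1/(8\tau)$.

**Algorithm 2: WAIT$(\text{seed},\tau,r)$**

1. At the current node $v$, toss a coin that shows heads with probability $\theta(v)/(1+\theta(v))$.
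2. On tails, take one step of $P$. On heads, stay at $v$ and end the current *phase*.
3. Repeat until $r$ phases have ended, and output the current node.

**Theorem 4.** If $t_{\rm mix}\le\tau$, then:

(a) from every seed, WAIT has bias at most $2^{-r}$;

(b) averaged over a seed drawn from $\mu$, it queries any set $S$ with probability at most $8r\kappa h(S)$, and its expected cost is at most $8r\Lambda_1$;

(c) from every seed, its expected cost is at most $8\tau+10r\Lambda_1$.

*Proof.* Write $\operatorname{osc}F=\max F-\min F$. We have $F=\sum_{j<\tau}P^j(I-P)F+P^\tau F$ and $\operatorname{osc}P^\tau F\le\frac12\operatorname{osc}F$. Hence
$$\operatorname{osc}F\le2\tau\operatorname{osc}\big((I-P)F\big).\tag{5}$$

(a) Let $K$ be the transition matrix of one phase. Conditioning on the first toss gives
$$(I-P)Kf=\theta\,(f-Kf).\tag{6}$$
Average (6) under $\pi$. Since $\pi(v)\theta(v)$ is proportional to $\mu(v)$, we get $\mu K=\mu$. For $0\le f\le1$, the right side of (6) has oscillation at most $1/(4\tau)$. So $\operatorname{osc}Kf\le1/2$ by (5), and each phase at least halves the distance to $\mu$.

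(b) Let $\varphi(x)$ be the probability that a phase from $x$ visits $S$. Then $\varphi=1$ on $S$, and $\theta\varphi+(I-P)\varphi=0$ off $S$. As in (2), $\varphi$ minimizes $\langle f,\theta f\rangle+\mathcal E(f)$ among functions equal to $1$ on $S$, and the minimum is $\langle\theta,\varphi\rangle$. Testing with $u$ gives
$$\frac{W\mu(\varphi)}{8\tau}=\langle\theta,\varphi\rangle\le\frac{B(u)}\tau=\frac{2m\,h(S)}\tau.$$
So $\mu(\varphi)\le8\kappa h(S)$. Every phase starts from $\mu$, and a union bound gives the first claim. Summing $\min\{1,8r\kappa h(v)\}$ over $v$ gives the second.

(c) By (5), the equation $(I-P)y=\theta-\pi(\theta)$ has a solution with $0\le y\le1/4$. If $F\ge0$ and $(P-I)F\le\theta F$, reversibility gives
$$\pi(\theta)\big(\pi(F)-\mu(F)\big)=\pi\big(y\,(P-I)F\big)\le\tfrac14\pi(\theta)\mu(F).$$
Thus $\pi(F)\le\frac54\mu(F)$. This applies to $F=\varphi$. By (6), it also applies to $F=Kf$ for $f\ge0$, so $\pi K^j\le\frac54\mu$ for all $j\ge1$. From a seed drawn from $\pi$, every phase therefore visits $v$ with probability at most $10\kappa h(v)$, and the expected cost is at most $10r\Lambda_1$.

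Now take any seed. By the last inequality in (1), the underlying walk has a randomized stopping time of mean at most $8\tau$ at which its law is $\pi$. Ignoring all heads before that time can only lengthen the run. This proves (c). ∎

### 5.2 Instance Optimality

Fix $\gamma\in(0,1/2)$. Let $r=\lceil\log_2(2/\gamma)\rceil$ and $\ell=\lceil(48/\gamma)\ln(8/\gamma)\rceil$. A *pilot* is an independent run of WAIT from the seed with $r$ phases. Its *size* is the number of distinct nodes it would query if completed.

**Algorithm 3: WAIT-TIMEOUT$(\text{seed},\tau,\gamma)$**

1. Fix a sequence of pilots, each simulated only as far as needed.
2. Examine the pairs $i\ge0$, $j\ge1$ in order of increasing $i+j$. A pair *passes* if at most $\gamma\ell j/8$ of the first $\ell j$ pilots have size above $2^i$.
3. For the first pair that passes, start a fresh run of WAIT. If its size exceeds $2^i$, stop it and output the seed. Otherwise, return its output.

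**Theorem 5.** Let $G$ satisfy the hypotheses of Theorem 3 for the mixing bound. Let some sampler be $\delta$-valid around $G$, with expected cost $q$ on $G$.

(a) Let $Z$ be the cost of WAIT with any number $r\ge1$ of phases, from a seed drawn from $\mu$. For every $x\ge1$,
$$\Pr[Z\ge xq]\le\frac{16r}{c\varepsilon}\Big(\delta+\frac1x\Big).$$

(b) WAIT-TIMEOUT has bias at most $\gamma$ from every seed, on every graph with $t_{\rm mix}\le\tau$. There are $\delta_0,C>0$, depending only on $\eta,\varepsilon,\gamma$, with the following property. If $\delta\le\delta_0$, its expected cost on $G$ is at most $Cq$ for all seeds outside a set of $\mu$-measure at most $\gamma$.

*Proof.* (a) Theorems 3 and 4(b) give, for every $S$,
$$\Pr[Q\cap S\ne\emptyset]+\delta\ge\frac{c\varepsilon}{8r}\Pr[\text{WAIT queries }S].$$
Put each node in $S$ independently with probability $1/(xq)$, and average. The left side is at most $1/x+\delta$. The probability on the right is at least $\frac12\Pr[Z\ge xq]$.

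(b) Fix a seed, and let $Z$ now be the size of a pilot. Let $i^*$ be the largest $i$ with $\Pr[Z>2^i]\ge\gamma/4$, if one exists. If a pair $(i,j)$ with $i\le i^*$ passes, then so does $(i^*,j)$. By a Chernoff bound, this happens for some $j$ with probability at most $\sum_j\exp(-\gamma\ell j/32)\le\gamma/4$. The final run is therefore stopped with probability at most $\gamma/2$. By Theorem 4(a), the bias is at most $\gamma$.

Examining all pairs with $i+j\le s$ costs at most $\sum_j\ell j2^{s-j+1}\le4\ell2^s$ queries. If one of them passes, the final run costs at most $2^s$ more. Suppose that $\Pr[Z>2^{i_0}]\le\gamma/16$. Then $(i_0,j)$ fails with probability at most $\exp(-\gamma\ell j/48)\le4^{-j}$. The expected cost is thus at most
$$\sum_{j\ge1}4^{-(j-1)}\cdot5\ell\,2^{i_0+j}=20\ell\,2^{i_0}.$$

Finally, choose $\delta_0=1/x=c\varepsilon\gamma^2/(512r)$, so that the bound in (a) is at most $\gamma^2/16$. By Markov's inequality, all seeds outside a set of measure at most $\gamma$ have $\Pr[Z\ge xq]\le\gamma/16$. For these seeds, take $i_0=\lceil\log_2(xq)\rceil$. ∎

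With $r=\lceil\log_2(1/\delta)\rceil$, part (a) compares two samplers that have the same bias guarantee.

### 5.3 The Optimal Query Cost

**Theorem 6.** Let $G$ satisfy the hypotheses of Theorem 3, for either bound.

(a) The least expected cost on $G$ of a $0$-valid sampler lies between $\max\{1,c\Lambda_\varepsilon\}$ and $1+26\Lambda_\varepsilon$. With constants depending only on $\eta$, it is therefore
$$\Theta\Big(1+\sum_v\min\Big\{\varepsilon,\frac{\kappa\tau}{H_v}\Big\}\Big).$$

(b) Let $\alpha=\Lambda_1/(\kappa\tau)$. If $\delta\le c\varepsilon\alpha^2/512$, every $\delta$-valid sampler has expected cost $q\ge c\varepsilon\Lambda_1/16$ on $G$.

*Proof.* (a) For the lower bound, sum Theorem 3 over singletons. The hitting-time form follows from Lemma 1(c).

For the upper bound, consider the following sampler, which stores $G$. It draws $x$ from $\mu$ and queries it. With probability $2\varepsilon$, it also generates $L=\lceil12\kappa/\varepsilon\rceil$ independent probe walks on the stored graph and queries their nodes. If every answer agrees with $G$, it outputs $x$. On $G$ this always happens, at expected cost at most
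$$1+2\varepsilon\sum_v\min\{1,Lh(v)\}\le1+26\Lambda_\varepsilon.$$

We claim that on any admissible input $G'$, this procedure outputs each node $v$ with probability at most $\mu'(v)$. Given the claim, the sampler can respond to a disagreement by crawling $G'$ and drawing from the normalized remainder of $\mu'$. Its output then has law exactly $\mu'$.

Let $S\subseteq V$ be the set of nodes whose answers differ on $G'$, and write $W'=(1+p)W$. Only nodes of $V\setminus S$ are output by the procedure, and their weights are unchanged. So the claim is clear if $p=0$. If $p>0$, then $S\ne\emptyset$ by connectivity, and we first show that $\kappa h(S)\ge p/12$.

Define $f$ on $V'$ as $u$ on $V\setminus S$ and $1$ elsewhere. Then $\mathcal E'(f)=\mathcal E(u)\le2mh(S)/\tau$. Since $1/\lambda'\le2\tau$, some number $b$ satisfies
$$\sum_{v\in V'}d'(v)(f(v)-b)^2\le4m\,h(S).$$

- Suppose $b\le1/2$. The nodes of $G'$ outside $V\setminus S$ have total weight, and hence total degree, at least $pW$. So $pW/4\le4mh(S)$, that is, $\kappa h(S)\ge p/8$.
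- Suppose $b>1/2$. Then $1\le8(u-b)^2+8u^2$ on $V\setminus S$, and $1\le8u^2$ on $S$. Summing with weights $d$ gives $2m\le32mh(S)+16mh(S)$. So $h(S)\ge1/24\ge p/12$.

As $p\le\varepsilon$, the probes find a disagreement with probability at least $2\varepsilon(1-\exp(-p/\varepsilon))\ge p$. They are independent of $x$. Hence $v\in V\setminus S$ is output with probability at most $(1-p)w(v)/W\le\mu'(v)$.

(b) Let $Y$ be the number of distinct nodes visited by $\lfloor\kappa\rfloor$ independent probe walks. Then $\mathbb EY\ge\Lambda_1/4$. Since the walks have geometric lengths, $\mathbb EY^2\le8(\kappa\tau)^2$. Together they visit a set $S$ with probability at most $\min\{1,\kappa h(S)\}$.

Put each node in $S$ independently with probability $z=\alpha/(32\kappa\tau)$. Averaging Theorem 3 gives
$$zq+\delta\ge c\varepsilon\,\mathbb E[1-(1-z)^Y]\ge c\varepsilon\big(z\,\mathbb EY-\tfrac12z^2\,\mathbb EY^2\big)\ge c\varepsilon z\Lambda_1/8.$$
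The right side equals $c\varepsilon\alpha^2/256\ge2\delta$, and the claim follows. ∎

### 5.4 Case Study

We evaluate Theorem 6(a) on the deterministic graph models examined in [1]. Take $\zeta=1$, fixed $\varepsilon$, $\tau=3t_{\rm mix}$ and large $n$. The table gives orders of magnitude, using standard mixing and hitting times [4].

| Graph | Diameter | $\tau$ | $H_v$ | Optimal exact cost |
|---|---|---|---|---|
| Cycle | $n$ | $n^2$ | $n^2$ | $n$ |
| Hypercube | $\log n$ | $\log n\log\log n$ | $n$ | $\log n\log\log n$ |
| Barbell | $1$ | $n^2$ | $n^2$ | $n$ |
| Balanced binary tree | $\log n$ | $n$ | $n(1+\mathrm{depth}(v))$ | $n/\log n$ |

Neither the diameter nor the mixing time predicts the cost. In every row, WAIT attains it at constant bias, on average over seeds.

Next, let $G$ be *any* graph with gap bounded below and $\pi_{\max}\le1/(\kappa\tau)$ that satisfies the hypotheses of Theorem 3 for the mixing bound. The spectral formula gives $H_v\le1/(\lambda\pi(v))$, so Lemma 1(c) yields $\Lambda_1\ge\lambda\kappa\tau/2$. By Theorems 4(c) and 6(b), the optimal cost at small constant bias and fixed $\varepsilon$ is $\Theta(\kappa\tau)$ from every seed. For the uniform target, this is the bound $\Theta(\tau d_{\rm avg})$ of [2], now on each such graph.

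Theorem 2 also applies to these graphs, with $\rho=\lambda t/400$, provided $t\ge t_{\rm mix}$ and $t\ln(1/\delta)\pi_{\max}\le1/200$. Indeed, with probability at least $0.99$ the walk spends half its time or more outside the given set. The expected number of pairs $(i,j)$ with $X_i=X_j$ is at most $2t(t\pi_{\max}+1/\lambda)\le4t/\lambda$. With probability at least $0.96$, there are therefore at most $100t/\lambda$ such pairs. Cauchy–Schwarz then gives at least $\lambda t/400$ distinct nodes outside the set. Without a size estimate, the cost for $\zeta=1$ is thus $\Theta(\tau\log(1/\delta))$.

## 6 Discussions

### 6.1 Many Samples from One Long Run

Let WAIT output a node after every $\lceil\log_2(k/\delta)\rceil$ phases. By Theorem 4(a), its first $k$ outputs have joint bias at most $\delta$. Averaged over seeds, their expected cost is
$$O\Big(\log(k/\delta)\sum_v\min\{1,k\kappa h(v)\}\Big).$$
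Under the hypotheses of Theorem 3, and for $k\ge1/\varepsilon$, any $k$ exact independent samples cost at least $c$ times this sum. On each such graph, sharing work between exact samples can therefore gain only a logarithmic factor over one long run with a cache.

### 6.2 Other Transition Designs

The method also applies to Metropolis–Hastings sampling. Fix a finite state space and an irreducible proposal matrix $M$, with $M(x,y)>0$ exactly when $M(y,x)>0$. The target is proportional to an arbitrary positive function $w$. An algorithm may evaluate $w$ at any state, and it must evaluate its output. Define $h$ and $\lambda$ by the lazy Metropolis–Hastings chain for $w$.

**Theorem 7.** Let $1/\lambda\le(1-\eta)\tau$. Suppose an algorithm has bias at most $\delta$ for every $w'\ge w$ with $\sum w'\le(1+\eta)\sum w$ and $1/\lambda'\le\tau$. Then, for every set $S$, it evaluates $w$ somewhere in $S$ with probability at least $\eta h(S)/3-\delta$.

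*Proof.* Equation (2) and Lemma 1(b) hold with $w$ in place of $d$ and $\sum w$ in place of $2m$. Put $w'=w+\eta e/2$. The conductances $\frac12\min\{w(x)M(x,y),w(y)M(y,x)\}$ do not decrease, so $\mathcal E'\ge\mathcal E$. If $\sum wf=0$, Lemma 1(b) gives
$$\sum w'f^2\le(1-\eta)\tau\mathcal E(f)+\tfrac\eta2B(f)\le\tau\mathcal E'(f).$$
Thus $w'$ is admissible. It agrees with $w$ off $S$, and it gives $S$ probability at least $\eta h(S)/3$. The runs on $w$ and $w'$ agree until a state of $S$ is evaluated. ∎

An exact sampler therefore needs at least $\eta/3$ times as many evaluations as a probe walk visits distinct states, in expectation. Rejected proposals are not counted in this comparison.

### 6.3 Limitations

- **Size.** Some uncertainty about the size is necessary. If $W$ is known exactly, the sampler of Theorem 6(a) needs only one query on $G$.
- **Stronger assumptions.** Theorem 3 does not cover assumptions that forbid pendant trees, such as regularity. Nor does it cover interfaces that return random users or the degrees of neighbors.
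- **Choice of walk.** In the graph model, $\tau$ refers to the simple random walk. We do not treat a bound on the mixing time of the Metropolis walk there.
- **Seeds and bias.** Theorem 5(b) excludes a small set of seeds, and it compares bias $\gamma$ with a smaller constant $\delta_0$.
- **Constants.** We have not optimized them. Theorems 3–6 leave room for constant-factor savings such as those measured in [1].

## 7 Related Work

**Random Walks on Social Networks:** Chierichetti et al. [3] analyzed the standard uniform samplers. WAIT is a variant of the maximum-degree walk studied there, stopped by coins. The closest lower bound is that of Chierichetti and Haddadan [2], and the idea of hiding nodes in pendant structures comes from their work. They attach equal stars to randomly marked nodes and prove a query bound for a particular family of graphs. HIDE fits the attachments to an arbitrary graph and an arbitrary set.

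**Improving the Efficiency of Random Walks:** Besides WALK-ESTIMATE [1], Ben-Eliezer et al. [6] obtain large amortized savings by using core–periphery structure. They also give a worst-case lower bound for drawing many samples by random walks. Our bounds apply to arbitrary samplers.

**Instance Optimality:** The notion is due to Fagin, Lotem and Naor [7]. Thorup and Wang [8] and Bertram et al. [9] prove it, up to polylogarithmic factors, for estimating PageRank and personalized PageRank with a constant stopping probability. They also allow competitors tuned to the instance. Their problems involve no mixing bound that a modified graph must preserve.

**Markov Chain Tools:** Equilibrium measures, the maximum principle, and discarding points of high potential are classical; see [10] for potential theory on networks. Bounds of the form in Lemma 1(a) appear in [11]. Passing from a stopping time to a fixed time by an $L^2$ argument goes back to Aldous [12]; see also [13]. The exact completion in Theorem 6(a) follows the residual-sampling idea of Göbel et al. [14].

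## 8 Final Remarks

We showed that the nodes a random walk visits are the nodes behind which mass can be hidden without breaking a mixing bound. On any large enough graph that meets the bound with a margin, a sampler that knows the size only approximately must inspect them at a comparable rate, up to its bias. This determines the optimal cost of an exact sample. It also makes waiting optimal up to a constant factor, at constant bias and from most seeds. Larger savings in this regime require further knowledge of the network.
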